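# Contextual Pricing from a Single Smooth Price Rule in Doubly Nonparametric Random Utility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellers who personalize prices are often unwilling to quote different prices to similar customers. Yet methods for the *doubly nonparametric random utility model*, in which both the mean utility and the noise distribution are unknown, begin by doing exactly that. We ask what can be learned when every customer is priced by one deterministic, $\gamma$-smooth function of the context.

For a $\beta$-smooth utility on $[0,1]^d$ and an $m$-smooth noise distribution with $\beta\le m$, we determine the minimax revenue loss under the best such rule, up to constant factors, for every $\gamma$. A rule with $\gamma\le\beta/m$ can match every nonadaptive randomized experiment. For $\beta/m<\gamma<\beta$ a new, dimension-free term appears, and for $\gamma\ge\beta$ uniformly consistent learning is impossible. If the rule is drawn once by lottery and then applied to everyone, the threshold for learning moves from $\beta$ to exactly $\beta+d/2$.

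## 1 Introduction

To choose a price, a seller must know how a customer would respond to prices that were not offered. The usual source of this knowledge is a randomized experiment, in which customers with the same profile receive different quotes. Such experiments can be commercially or legally unacceptable. Historical records often lack this variation too, because they were produced by one deterministic pricing formula.

Chen, Chen, Gao and Li (2024) introduced a pricing model with no parametric form for either the mean utility or the market noise. Their policy learns both from prices drawn uniformly at random. It discards the data from its commitment phases, where the price is a function of the context.

There is a good reason to distrust such data. They reveal one regression function, and the model contains two unknown functions. A change in the noise distribution can be offset by a change in the utility. This paper shows that the smoothness already assumed of the utility can remove the ambiguity, and it determines the statistical cost of relying on it.

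### 1.1 Random Utility Models with a Single Price Rule

Contexts $x_1,\dots,x_n$ are i.i.d. with unknown density $f$ on $\mathcal X=[0,1]^d$. Valuations and purchases are
$$v_t=\mu(x_t)+\varepsilon_t\in[0,B],\qquad y_t=\mathbb 1(v_t\ge p_t).$$
The noises are i.i.d., centered and independent of the contexts, with unknown distribution function $F$. The expected revenue is $\mathrm{rev}_x(p)=p\,(1-F(p-\mu(x)))$, with maximizer $p^*(x)$. From the data the seller builds a policy $\hat p$ with values in $[0,B]$. Its loss on a target cube $\mathcal X_0\subset\mathcal X$ is
$$\ell(\hat p)=\sup_{x\in\mathcal X_0}\big[\mathrm{rev}_x(p^*(x))-\mathrm{rev}_x(\hat p(x))\big].$$

The Hölder norm $\|\cdot\|_{C^s}$ bounds the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder seminorm of exponent $s-\lceil s\rceil+1$ of the highest ones. Thus $C^1$ means Lipschitz. Given a list price $p_0$ and a tolerance $\delta<p_0\wedge(B-p_0)$, the admissible *rules* are
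$$\Pi_\gamma=\{\pi:\ \|\pi-p_0\|_{C^\gamma}\le\delta\}.$$

The *risk* of a design is $\inf_{\hat p}\sup_\Theta\mathbb E\,\ell(\hat p)$, where $\Theta$ is the class in Section 3. We compare the smallest risks in three families of designs.

- $R_n^{\rm fix}(\gamma)$: the seller chooses $\pi\in\Pi_\gamma$ and posts $p_t=\pi(x_t)$.
- $R_n^{\rm lot}(\gamma)$: the seller draws $\pi$ once from a chosen distribution on $\Pi_\gamma$ and posts $p_t=\pi(x_t)$. The estimator knows $\pi$, and the expectation includes the draw.
- $R_n^{\rm all}$: prices are arbitrary functions of the contexts and of external randomness. This includes uniform random pricing.

Clearly $R_n^{\rm all}\le R_n^{\rm lot}(\gamma)\le R_n^{\rm fix}(\gamma)$.

### 1.2 Main Contributions

Write $\bar n=n/\log n$, and for $0<\gamma<\beta$ put
$$\bar\gamma=\gamma\vee\frac\beta m,\qquad \kappa=\frac{2\beta}{\beta-\bar\gamma}+\frac1{m-1}.$$
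Our main result gives the exact order of $R_n^{\rm fix}(\gamma)$, shown in Table 1. At $\gamma=\beta/m$ it equals the order of $R_n^{\rm all}$. In the two cases highlighted by Chen et al. (2024), $\beta=m=2$ and $\beta=m=4$, **one deterministic Lipschitz rule is as informative, in rate, as any nonadaptive randomized experiment.**

The rule need not be designed for learning. For noninteger $\gamma\in(1,\beta)$, *every* rule that is uniformly no smoother than $\gamma$ attains the optimal rate. Finally, a lottery permits learning even from rules smoother than the utility, up to the sharp threshold $\beta+d/2$.

| Work | Prices in the data | Revenue loss |
|---|---|---|
| Chen et al. (2024), for $\beta\in\{2,4\}$, $d\ge2$ | i.i.d. uniform | $\tilde O\big(n^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{2m-2}{2m+1}}\big)$ |
| This work | best fixed rule, $\gamma<\beta$ | $\asymp\bar n^{-\frac{2\beta}{2\beta+d}}+\bar n^{-2/\kappa}$ |
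| This work | any fixed rule, $\gamma\ge\beta$ | $\asymp1$ |
| This work | best lottery | polynomial decay if and only if $\gamma<\beta+d/2$ |

*Table 1. Revenue loss after $n$ observations.*

### 1.3 Literature and Organization

**Pricing with an unknown noise distribution.** Fan, Guo and Yu (2024) treat linear utilities using uniform exploration. Lewbel, McFadden and Linton (2011) study nonparametric valuations with bids that vary given the context. For Hölder utilities, Fan, Han, Lv, Xu and Zhou (2026) improve the regret of Chen et al. (2024) to $\tilde O(T^{\frac{2m-1}{4m-3}}+T^{\frac{d+2\beta}{d+4\beta}})$, starting from a randomized pilot sample. Chai, Duan, Fan and Wang (2026) learn $F$ from deterministic greedy prices, but their utility is either known or first estimated under uniform pricing. None of these results covers data from a single rule. Bian, Qi, Shi and Wang (2024) handle unobserved prices by partial identification.

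**Roughness as a source of identification.** Jumps and kinks in a deterministic assignment identify local effects (Card, Lee, Pei and Weber, 2015; Narita and Yata, 2021). Closest to our idea is the literature on spatial confounding, where a linear coefficient is recovered because the regressor varies on finer scales than the confounder (Paciorek, 2010). For Gaussian random fields, the offset $d/2$ already appears in the consistency results of Datta and Stein (2025). Our results concern an unknown link and binary responses, and give minimax rates optimized over the rule. The fact that sufficiently irregular sets determine polynomials is familiar from Jonsson and Wallin (1984).

**Fairness.** For $\gamma=1$, our constraint is the Lipschitz notion of individual fairness of Dwork et al. (2012), imposed on the experiment.

*Organization.* Section 2 describes the method and Section 3 states its guarantees. The proofs are in the appendices.

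## 2 Learning and Decision from a Single Rule

Partition $\mathcal X$ into cubes $Q=x_Q+h[0,1)^d$. On each cube our rules have the form
$$\pi(x)=T_Q(x)+\sigma_Q\,a\,\omega_Q(\xi),\qquad \xi=(x-x_Q)/h,\tag{1}$$
with a polynomial $T_Q$, a sign $\sigma_Q$, an amplitude $a$ and a profile $\omega_Q$. Each design also has a *base rule* $\bar\pi$.

**Ripples.** Fix $\omega\in C^\infty(\mathbb R^d)$, positive on $(0,1/2)^d$ and zero elsewhere. Take $T_Q=\bar\pi=p_0$, $\omega_Q=\omega$ and $a\le h^\gamma$. After multiplying $\omega$ by a small constant, $\pi\in\Pi_\gamma$ for all signs. The *fixed ripple* has all $\sigma_Q=1$. The *random ripple* has independent uniform signs.

**Rough rules.** For noninteger $\gamma\in(1,\beta)$, call $\pi\in\Pi_\gamma$ *rough* if there is $c_\pi>0$ with the following property. On every cube of side $r$ in $\mathcal X$, the uniform distance from $\pi$ to the polynomials of degree at most $\lfloor\gamma\rfloor$ is at least $c_\pi r^\gamma$. Let $T_Q$ be the Taylor polynomial of that degree at $x_Q$, and take $a=h^\gamma$, $\sigma_Q=1$ and $\bar\pi=\pi$. Then (1) defines $\omega_Q$.

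> **Algorithm 1.**
> 1. Price $n$ customers by $\pi$. Split the data into two parts of size $n'=\lfloor n/2\rfloor$.
> 2. From the first part, estimate the context density and the purchase probability under $\bar\pi$.
> 3. From the second part, estimate the price sensitivity in each cube. Pool cubes with similar purchase probabilities.
> 4. Solve the estimated first-order condition.

The tuning is expressed through a target accuracy $\rho$. Below, $\simeq$ means rounding down to a power of two. For fixed ripples and rough rules, take
$$\rho=\bar n^{-\frac{\beta}{2\beta+d}}\vee\bar n^{-1/\kappa},\qquad h\simeq\rho^{1/(\beta-\bar\gamma)},\qquad a=h^{\bar\gamma}.\tag{2}$$
For random ripples, put $n_\gamma=n^{1-2\gamma/(2\beta+d)}$ and take
$$\rho=\bar n^{-\frac{\beta\wedge(m-1)}{2\beta+d}}\vee\bar n^{-\frac{m-1}{2m+1}}\vee\Big(\frac{\log n}{n_\gamma}\Big)^{\frac{m-1}{2m-1}},\quad h\simeq n^{-\frac1{2\beta+d}},\quad a=h^\gamma\wedge\rho^{\frac1{m-1}}.\tag{3}$$
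In all cases set $H\simeq\rho^{1/\beta}$ and $b=C_0\rho^{1/(m-1)}$, where $C_0$ is a large constant.

### 2.1 Purchase Probability Estimation

Let $u=\bar\pi-\mu$. The probability of no purchase under the base rule is $q(x)=F(u(x))$. We estimate it by least squares of $1-y_t$ on each cube of side $H$.

For ripples, regress on polynomials in $x$ of degree less than $\beta$. Use only observations with $\omega(\xi)=0$, whose price is $p_0$. For rough rules, write (1) at scale $H$ and regress on polynomials in $(\xi,\omega_Q(\xi))$ of degree at most $\beta m$. Call the fit $\hat q$, truncated to $[0,1]$.

On the same cubes, let $\hat f$ be the projection density estimator onto polynomials of degree less than $\beta$. Truncate it to $[1/L,L]$, with $L$ as in Section 3.

### 2.2 Noise Density Estimation

The observations lie on the graph of $\pi$. Nevertheless, Lemma 1 provides uniformly bounded functions $K_Q$ that differentiate *across* this graph:
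$$\int_{[0,1]^d}K_Q(\xi)\,P(\xi,\omega_Q(\xi))\,d\xi=\partial_pP(0,0)\tag{4}$$
for every polynomial $P(\xi,p)$ of degree at most $\beta m$. On the second part of the data compute
$$S_Q=\frac{\sigma_Q}{a\,n'h^d}\sum_{t:\,x_t\in Q}K_Q\Big(\frac{x_t-x_Q}h\Big)(1-y_t).$$

This is a very noisy estimate of $f(x_Q)F'(u(x_Q))$, and most cubes may even be empty. The random utility structure allows pooling, because
$$F'(u(x))=D(q(x)),\qquad D:=F'\circ F^{-1},$$
and $D$ is a function of one variable.

Let $N=\lceil c_0bh^{-d}\rceil$ for a small constant $c_0$, and fix $s\in\{0,1/n,\dots,1\}$. For each $l=1,\dots,m-1$, select the first $N$ cubes with
$$\hat q(x_Q)\in I_l:=[s+(2l-1)b,\ s+2lb].$$
Form $N$ disjoint tuples, each containing one cube for each $l$. Within a tuple, take the Lagrange weights for evaluation at $s$ from the nodes $\hat q(x_Q)$, and divide them by $N$. The resulting weights satisfy
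$$|w_Q|\le C/N,\qquad \sum_Qw_QP(\hat q(x_Q))=P(s)\quad(\deg P\le m-2).\tag{5}$$
Set $\hat D(s)=\sum_Qw_QS_Q/\hat f(x_Q)$, truncated to $[1/L,L]$. If too few cubes are available, set $\hat D(s)=1$. Extend $\hat D$ to $[0,1]$ using the nearest grid point.

### 2.3 Optimal Decision

**Oracle decision.** Let $\phi(z)=z-(1-F(z))/F'(z)$. The price that context $x$ rejects with probability $s$ is
$$\mathsf p_x(s)=\bar\pi(x)+\int_{q(x)}^s\frac{dr}{D(r)}.$$
The optimal price is $\mathsf p_x(s^*)$, where $s^*$ is the zero of
$$\Psi_x(s)=\mathsf p_x(s)-\frac{1-s}{D(s)}=\mu(x)+\phi(F^{-1}(s)).\tag{6}$$

**Feasible decision.** Substitute $\hat q,\hat D$ to obtain $\hat{\mathsf p}_x,\hat\Psi_x$. Start at the grid point nearest $\hat q(x)$. If $\hat\Psi_x<0$ there, move right until it is nonnegative. Otherwise move left until it is negative. At the stopping point $\hat s$, output $\hat p(x)=\hat{\mathsf p}_x(\hat s)$, truncated to $[0,B]$. If the search leaves the grid, output $p_0$.

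## 3 Theoretical Guarantees

Fix integers $m\ge2$ and $1\le\beta\le m$, and a constant $L\ge1$. Let $J$ be the range of $p_0-\mu$ on $\mathcal X$. Let $J_k$ be $J$ shortened by $k\delta$ at each end. The class $\Theta$ consists of the instances satisfying the following conditions.

**Assumption 1 (Smoothness).** $\|f\|_{C^\beta},\|\mu\|_{C^\beta},\|F\|_{C^m}\le L$, and $f\ge1/L$.

**Assumption 2 (Regularity).** On $J$ we have $F'\ge1/L$ and, almost everywhere, $\phi'\ge1/L$.

**Assumption 3 (Heterogeneity).** For $x\in\mathcal X_0$, both $p_0-\mu(x)$ and $p^*(x)-\mu(x)$ belong to $J_4$.

The first two assumptions parallel those of Chen et al. (2024), who also give $f$ and $\mu$ the same smoothness. The third is additional. Since our prices stay near $p_0$, differences between customers must expose the relevant part of $F$.

Constants $c,C$ may depend on the fixed parameters, including $\gamma$ and $c_\pi$, and $n$ is sufficiently large. Upper bounds hold for all choices of the parameters. Lower bounds, and hence statements with $\asymp$, are for any $d,\beta,m,\gamma$ with
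$$B=2,\quad p_0=0.65,\quad\delta=0.02,\quad\mathcal X_0=[1/4,3/4]^d,\quad L\text{ sufficiently large}.$$

### 3.1 Convergence Rate of Learning

**Theorem 1.** *Use a fixed ripple or a rough rule with $\gamma<\beta$ and tuning (2), or a random ripple with $\gamma<\beta+d/2$ and tuning (3). Uniformly over $\Theta$, with probability at least $1-C/n$,*
$$\|\hat q-q\|_\infty+\sup_{F(J_2)}|\hat D-D|+\sup_{\mathcal X_0}|\hat p-p^*|\le C\rho .$$
*Consequently $\mathbb E\,\ell(\hat p)\le C\rho^2$.*

### 3.2 Minimax Analysis of Decision Making

**Theorem 2 (Fixed rules).** *We have*
$$R_n^{\rm fix}(\gamma)\asymp\begin{cases}\bar n^{-\frac{2\beta}{2\beta+d}}+\bar n^{-2/\kappa},&0<\gamma<\beta,\\[2pt] 1,&\gamma\ge\beta,\end{cases}\qquad R_n^{\rm all}\asymp\bar n^{-\frac{2\beta}{2\beta+d}}+\bar n^{-\frac{2m-2}{2m+1}}.$$
*In particular, $R_n^{\rm fix}(\gamma)\asymp R_n^{\rm all}$ for $\gamma\le\beta/m$. For noninteger $\gamma\in(1,\beta)$, every rough rule has risk of order $R_n^{\rm fix}(\gamma)$.*

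**Remark 1.** The exponent $\kappa$ balances three errors in the price sensitivity. The utility can imitate a fraction $h^{\beta-\gamma}$ of the ripple. Pooling contributes a bias $b^{m-1}$. Sampling contributes $(\bar nh^{2\gamma}b)^{-1/2}$.

**Remark 2.** For noninteger $\gamma$ and large $\lambda$, the Weierstrass rule $p_0+c\sum_{j\ge0}\lambda^{-j\gamma}\cos(\lambda^jx^{(1)})$ is rough, where $x^{(1)}$ is the first coordinate. Indeed, its $j$th term dominates a suitably placed finite difference of order $\lceil\gamma\rceil$ and step $\lambda^{-j}$. So one rule is rate optimal for all $n$ and all $m\ge\beta>\gamma>1$.

**Theorem 3 (Lotteries).** *If $\gamma<\beta+d/2$, then*
$$c\big(R_n^{\rm all}+n_\gamma^{-1}\big)\le R_n^{\rm lot}(\gamma)\le C\Big[\bar n^{-\frac{2(\beta\wedge(m-1))}{2\beta+d}}+\bar n^{-\frac{2m-2}{2m+1}}+\Big(\frac{\log n}{n_\gamma}\Big)^{\frac{2m-2}{2m-1}}\Big].$$
*If $\gamma=\beta+d/2$, then $R_n^{\rm lot}(\gamma)\ge c(\log n)^{-3}$. If $\gamma>\beta+d/2$, then $R_n^{\rm lot}(\gamma)\ge c$.*

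**Remark 3.** The threshold in Theorem 3 is sharp, but the exponents below it do not match in general. They match when $\beta<m$ and the last term is dominated. For example, take $\beta=\gamma=2$, $m=3$ and $d\ge6$. Every fixed rule then has risk bounded away from zero, whereas $R_n^{\rm lot}(2)\asymp R_n^{\rm all}$.

**Remark 4.** Appendix C also proves all the lower bounds for the loss *averaged* over $\mathcal X_0$, with $n$ in place of $\bar n$. The exponents therefore do not depend on our use of a supremum.

**Remark 5.** Post a fixed ripple for $n$ periods and then commit to $\hat p$. The regret on contexts in $\mathcal X_0$ over $T$ periods is at most $Bn+CT\rho^2$. Optimizing $n$ gives $\tilde O(T^{\frac{\kappa}{\kappa+2}\vee\frac{d+2\beta}{d+4\beta}})$. For $\gamma\le\beta/m$ the first exponent is $\frac{2m+1}{4m-1}$, the one Chen et al. (2024) obtain with uniform exploration. This does not improve the regret known for unrestricted adaptive policies.

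## 4 Conclusion

With sufficiently heterogeneous customers, the doubly nonparametric model can be learned without ever quoting two prices for one context. What matters is the roughness of the price rule relative to the utility, and Theorem 2 gives the exact tradeoff. The remaining lottery exponents and the case $\beta>m$ are open.

## Appendix A. Proof of the Upper Bounds

Both tunings satisfy $\rho\to0$ and
$$h\le H,\qquad h\vee a\le\rho^{1/(m-1)},\qquad \bar nH^d\rho^2\ge c,\qquad \bar n\,a^2b\,\rho^2\ge c.\tag{7}$$
For (2), this follows from $\beta-\bar\gamma\le m-1$, from $\bar\gamma/(\beta-\bar\gamma)\ge1/(m-1)$, and from $a^2b\rho^2\asymp\rho^\kappa$. For (3), it follows from the three terms defining $\rho$.

*Step 1. Four lemmas.* Their proofs are in Appendix B.

**Lemma 1.** *Uniformly over cubes of all sizes, the monomials in $(\xi,\omega_Q(\xi))$ of degree at most $\beta m$ are bounded. Their Gram matrix in $L^2[0,1]^d$ has smallest eigenvalue at least $c$. Hence (4) holds for some $K_Q$ in their span with $\|K_Q\|_\infty\le C$.*

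**Lemma 2.** *With probability at least $1-C/n$, we have $\|\hat q-q\|_\infty+\|\hat f-f\|_\infty\le C\rho$, with $C$ independent of $C_0$. For random ripples, $(\hat q,\hat f)$ is independent of the signs.*

**Lemma 3.** *There are numbers $e_Q$, not depending on the signs, with $|e_Q|\le Ch^\beta/a$ and*
$$\mathbb E[S_Q\mid\sigma]=f(x_Q)F'(u(x_Q))+\sigma_Qe_Q+O(\rho).$$

**Lemma 4.** *For every interval $A\subset J_{3/2}$, the set $\{x:u(x)\in A\}$ has volume at least $c|A|$.*

*Step 2. Accuracy of $\hat D$.* Condition on $(\hat q,\hat f)$ satisfying Lemma 2. Fix a grid point $s$ within $1/n$ of $F(J_2)$. For large $n$, all the $I_l$ lie in $F(J_{3/2})$.

By Lemma 4, the contexts with $q(x)$ in the middle third of $I_l$ have volume at least $c_0b$. Any cube meeting this set has $\hat q(x_Q)\in I_l$, because $C(h+\rho)\le b/3$ when $C_0$ is large. So enough cubes are available.

For every selected cube, $q(x_Q)$ lies in the interior of $F(J)$. Hence $u(x_Q)\in J$ and
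$$F'(u(x_Q))=D(q(x_Q))=D(\hat q(x_Q))+O(\rho).$$
The function $D$ has bounded $C^{m-1}$ norm on $F(J)$. By (5), $\sum w_QD(\hat q(x_Q))=D(s)+O(b^{m-1})$. Lemma 3 now gives
$$\sum_Q\frac{w_QS_Q}{\hat f(x_Q)}=D(s)+O(\rho)+\underbrace{\sum_Q\frac{w_Q\sigma_Qe_Q}{\hat f(x_Q)}}_{E_1}+\underbrace{\sum_Q\frac{w_Q(S_Q-\mathbb E[S_Q\mid\sigma])}{\hat f(x_Q)}}_{E_2}.$$

Under (2), $|E_1|\le Ch^{\beta-\bar\gamma}\le C\rho$. Under (3), the signs are independent of the weights. Hoeffding's inequality gives, with probability at least $1-n^{-2}$,
$$|E_1|\le C\frac{h^\beta}a\sqrt{\frac{\log n}N}\le C\sqrt{\frac{h^{2\beta+d}\log n}{a^2b}}\le\frac C{\sqrt{\bar na^2b}}\le C\rho.$$

Given the signs, $E_2$ is a centered average of $n'$ i.i.d. variables. Before centering, each is bounded by $C/(aNh^d)$ and vanishes outside $(m-1)N$ cubes. So each is at most $C/(ab)$ in absolute value and has second moment at most $C/(a^2b)$. Bernstein's inequality and (7) give, with probability at least $1-n^{-2}$,
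$$|E_2|\le C(\bar na^2b)^{-1/2}+C(\bar nab)^{-1}\le C\rho.$$
A union bound over the grid proves $\sup_{F(J_2)}|\hat D-D|\le C\rho$.

*Step 3. Prices and revenue.* For $x\in\mathcal X_0$, both $q(x)$ and $s^*$ lie in $F(J_3)$. On $F(J_2)$ we have
$$|\hat{\mathsf p}_x-\mathsf p_x|+|\hat\Psi_x-\Psi_x|\le C\rho .$$
By (6), $\Psi_x$ increases with slope at least $L^{-2}$. Thus on $F(J_2)$, the sign of $\hat\Psi_x(s)$ is that of $s-s^*$ whenever $|s-s^*|>C\rho$. The search therefore stops within $C\rho$ of $s^*$, and $|\hat p(x)-p^*(x)|\le C\rho$.

Since $\mathrm{rev}_x'(p^*(x))=0$ and $\mathrm{rev}_x'$ is Lipschitz, the loss is at most $C\rho^2$. The failure event contributes at most $CB/n\le C\rho^2$. This proves Theorem 1 and the upper bounds in Theorems 2 and 3. For $R_n^{\rm all}$, take $\gamma=\beta/m$, where $\kappa=(2m+1)/(m-1)$. ∎

## Appendix B. Proof of Lemmas

### B.1 Proof of Lemma 1

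We show that no nonzero polynomial $P(\xi,p)$ vanishes on the graph of a profile.

Suppose one vanishes on the graph of the ripple profile $\omega$. Write $P=p^lP_1$ with $P_1(\cdot,0)\not\equiv0$. On $(0,1/2)^d$ we have $P_1(\xi,\omega(\xi))=0$, so $|P_1(\xi,0)|\le C\omega(\xi)$. The right side vanishes to infinite order at the origin. Hence $P_1(\cdot,0)$ vanishes along every ray of the open positive orthant, a contradiction.

For a rough rule, the profiles are bounded in $C^\gamma$ and satisfy the roughness inequality with the same $c_\pi$. Their uniform closure $\Omega$ is compact, and its elements still satisfy that inequality. By Taylor's theorem, no element of $\Omega$ is $C^\infty$ on any open set.

Suppose a nonzero polynomial vanishes on the graph of some element of $\Omega$. Choose one, $P$, of least degree in $p$. That degree is positive. By minimality and continuity, $\partial_pP\ne0$ at some point of the graph above the interior of the cube. The implicit function theorem makes the profile $C^\infty$ near that point, a contradiction.

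The Gram matrices are therefore positive definite. Compactness gives a uniform bound on their inverses, and solving the linear system (4) gives $K_Q$. ∎

### B.2 Proof of Lemma 2

Fix a cube of side $H$. Let $\varphi$ be the bounded vector of regressors in local coordinates, and let $U$ be the part of the cube that is used.

The matrix $H^{-d}\int_U\varphi\varphi^\top f$ has eigenvalues bounded below. For rough rules this is Lemma 1. For ripples, $U$ occupies at least half the cube, because $h\le H$ are dyadic. By compactness, there is $c>0$ such that every polynomial with unit coefficient norm exceeds $c$ in absolute value on three quarters of the cube. This gives the bound.

There is a vector $\theta$ with $|q-\theta^\top\varphi|\le CH^\beta\le C\rho$ on the whole cube. For ripples, this holds because $q$ has bounded $C^\beta$ norm. For rough rules, replace $\mu$ and $F$ by their Taylor polynomials in $F(T_Q+H^\gamma\omega_Q-\mu)$. The error is $O(H^\beta+H^m)$.

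The least squares coefficient satisfies
$$\hat\theta-\theta=\Big(\frac1{n'H^d}\sum_{x_t\in U}\varphi_t\varphi_t^\top\Big)^{-1}\frac1{n'H^d}\sum_{x_t\in U}\varphi_t(1-y_t-\theta^\top\varphi_t).$$
The second average has mean $O(\rho)$. By Bernstein's inequality and (7), both averages are within $C(\bar nH^d)^{-1/2}\le C\rho$ of their means, with probability at least $1-n^{-2}$.

The same bound applies to the coefficients of $\hat f$, whose bias is $O(H^\beta)$. A union bound over at most $n$ cubes proves the first claim. For random ripples, the estimators use only contexts and responses to the price $p_0$. Neither depends on the signs. ∎

### B.3 Proof of Lemma 3

Write $x=x_Q+h\xi$, and define
$$G(\xi)=f(x)F(T_Q(x)-\mu(x)),\qquad G_1(\xi,p)=f(x)\int_0^1F'\big(T_Q(x)-\mu(x)+r\sigma_Qap\big)\,dr.$$
By (1),
$$\mathbb E[S_Q\mid\sigma]=\frac{\sigma_Q}a\int K_QG+\int K_Q(\xi)\,\omega_Q(\xi)\,G_1(\xi,\omega_Q(\xi))\,d\xi.$$

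Set $e_Q=a^{-1}\int K_QG$. Since $\beta\le m$, the function $G$ is within $Ch^\beta$ of a polynomial in $\xi$ of degree less than $\beta$. By (4), $K_Q$ annihilates that polynomial. Hence $|e_Q|\le Ch^\beta/a$.

In $G_1$, replace $f$ and $\mu$ by their Taylor polynomials at $x_Q$. Replace $F'$ by its Taylor polynomial of degree $m-2$ at $u(x_Q)$. This yields a polynomial $P_1$ of degree less than $\beta m$ with $P_1(0,0)=f(x_Q)F'(u(x_Q))$. For bounded $p$,
$$|G_1-P_1|\le C\big(h^\beta+(h+a)^{m-1}\big)\le C\rho .$$
Applying (4) to $pP_1(\xi,p)$ completes the proof. ∎

### B.4 Proof of Lemma 4

In every design, $u$ is $C$-Lipschitz and its range contains $J_1$. So $\mathcal X$ contains two balls of the same fixed radius, with $u$ below $J_{3/2}$ on one and above it on the other. Join them by segments parallel to the line through their centers. On each segment, the set where $u\in A$ has length at least $|A|/C$. Fubini's theorem gives the claim. ∎

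## Appendix C. Proof of the Lower Bounds

### C.1 A reference instance and a testing lemma

Let $f\equiv1$ and $\mu_0(x)=0.6+0.4x^{(1)}$. Let $F_0$ be the uniform law on $[-1/2,1/2]$ convolved with a symmetric $C^\infty$ density supported on $[-0.01,0.01]$. Then $F_0(z)=1/2+z$ for $|z|\le0.49$, and $J=[-0.35,0.05]$. On $\mathcal X_0$,
$$p_0-\mu_0(x)\in[-0.25,-0.05],\qquad z^*(x):=p^*(x)-\mu_0(x)=\tfrac14-\tfrac12\mu_0(x)\in[-0.2,-0.1].$$
All the assumptions hold with room to spare.

Call an instance *nearby* if its valuation is $\mu(x)+\varepsilon+g(\varepsilon)$, where $\varepsilon\sim F_0$ and
$$\|\mu-\mu_0\|_{C^\beta}+\|g\|_{C^m[-1,1]}\le\eta_0 .$$
For small $\eta_0$, every nearby instance belongs to $\Theta$ once the constant $\mathbb Eg(\varepsilon)$ is moved into the utility. This recentering changes neither the data nor the revenues.

At the price $\mu(x)+z+g(z)$ with $|z|\le0.49$, the revenue is
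$$(\mu(x)+z+g(z))(1/2-z).\tag{8}$$
Its second derivative in $z$ lies in $[-3,-1]$. All other prices lose at least a fixed amount. Hence, for nearby instances and $x\in\mathcal X_0$,
$$\mathrm{rev}_x(p^*(x))-\mathrm{rev}_x(p)\ge c\,(p-p^*(x))^2\qquad(0\le p\le B).\tag{9}$$

A nonnegative function on $\mathbb R$ with bounded second derivative has a Lipschitz square root. We apply this to $F_0$ and $1-F_0$. It shows that Bernoulli laws with parameters $F_0(z)$ and $F_0(z+\Delta)$ have Hellinger affinity at least
$$1-C\Delta^2.\tag{10}$$

The next lemma is a standard hypercube argument, in the manner of Stone (1982).

**Lemma 5.** *Consider nearby instances indexed by $\nu\in\{0,1\}^M$. Let $A_1,\dots,A_M$ be disjoint sets of pairs $(x,p)$. Let $X_1,\dots,X_M\subset\mathcal X_0$ be disjoint, each of volume at least $c/M$. Suppose that:*

1. *At every pair the design can produce, the probability of no purchase is $F_0(p-\mu_0(x)+\sum_i\nu_i\Delta_i(x,p))$, where $|\Delta_i|\le\tau\mathbb 1_{A_i}$.*
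2. *For $x\in X_i$, we have $p_\nu^*(x)-p_{\nu'}^*(x)\ge r$ whenever $\nu_i=1$ and $\nu_i'=0$.*

*There is $c_1>0$ such that the following holds for $\tau\le c_1$. If $n\tau^2\le c_1M\log M$, the risk is at least $cr^2$. If $n\tau^2\le M$, the risk for the averaged loss is at least $cr^2$.*

*Proof.* Take $\nu$ uniform, and condition on all contexts, prices and external randomness. At least half the sets $A_i$ contain at most $2n/M$ observations. The Bayes error of a binary test is at least one quarter of the squared affinity. So by (10), the Bayes error for each of these bits is at least $\frac14\exp(-Cn\tau^2/M)$.

Under the first condition, this is at least $M^{-1/2}/4$. The experiments for different bits are independent. Hence all bits can be recovered with probability at most $e^{-\sqrt M/8}\le e^{-1/8}$. A policy with uniform price error below $r/2$ would recover all of them, so (9) proves the first claim.

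Under the second condition, these Bayes errors are bounded below. The expected loss is then at least $cr^2$ at every point of the corresponding sets $X_i$. Integrating proves the second claim. ∎

### C.2 Bounds for every design

Throughout, $\eta$ is a sufficiently small constant.

*The utility term.* Let $h=\bar n^{-1/(2\beta+d)}$. Choose $M\asymp h^{-d}$ disjoint cubes of side $h$ in $\mathcal X_0$, with corners $x^i$. Take $g=0$ and
$$\mu_\nu=\mu_0+\eta h^\beta\sum_i\nu_i\,\omega((x-x^i)/h).$$
The optimal price is $\mu_\nu/2+1/4$. Let $A_i$ consist of the pairs whose context is in the $i$th cube. Let $X_i$ be the set where the $i$th bump exceeds half its maximum. Lemma 5 applies with $\tau\asymp r\asymp\eta h^\beta$, since $n\tau^2/M\le C\eta^2\log n$ and $\log M\asymp\log n$. The risk is at least $c\bar n^{-2\beta/(2\beta+d)}$.

*The noise term.* Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(z)=z$ for $|z|\le1/2$. For small $\rho$ put $b=\rho^{1/(m-1)}$. Choose $M\asymp1/b$ points $z_i\in[-0.19,-0.11]$ with spacing $4C_1b$, where $C_1$ is a large constant. Define
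$$g_\nu(z)=\eta b^m\sum_i\nu_i\,\chi((z-z_i)/b),\qquad X_i=\{x\in\mathcal X_0:|z^*(x)-z_i|\le b/2\}.\tag{11}$$
Then $\|g_\nu\|_{C^m}\le C\eta$.

Suppose that $\|\mu_\nu-\mu_0\|_\infty\le C\eta\rho b$. For $x\in X_i$, the derivative of (8) at $z^*(x)$ is
$$\nu_i\,\eta\rho\,(1/2-z^*(x))+O(\eta\rho b).$$
So the optimal price moves by $O(\eta\rho b)$ if $\nu_i=0$. If $\nu_i=1$ and $b$ is small, it increases by at least $c\eta\rho$. Condition 2 of Lemma 5 therefore holds with $r=c\eta\rho$.

For an arbitrary design, take $\mu_\nu=\mu_0$ and $A_i=\{|p-\mu_0(x)-z_i|\le b\}$. Condition 1 holds with $\tau=C\eta b^m$. With $b=\bar n^{-1/(2m+1)}$, the risk is at least $c\bar n^{-(2m-2)/(2m+1)}$.

This proves the lower bound for $R_n^{\rm all}$, and hence for $R_n^{\rm fix}(\gamma)$ when $\gamma\le\beta/m$.

### C.3 Completion of the proof of Theorem 2

Fix any $\pi\in\Pi_\gamma$. We keep (11) and adjust the utility to hide most of the change in the noise.

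*Case I: $\beta/m<\gamma<\beta$.* Put $\rho=\bar n^{-1/\kappa}$ and $h=\rho^{1/(\beta-\gamma)}$. As in (7), $h^{\gamma\wedge1}\le b$.

Extend $\pi$ to $\mathbb R^d$ with bounded $C^\gamma$ norm. Convolve it at scale $h$ with a smooth, compactly supported kernel of sufficiently high order, and call the result $\pi_h$. With $u_0=\pi-\mu_0$ and $u_h=\pi_h-\mu_0$,
$$\|u_h-u_0\|_\infty\le Ch^\gamma,\qquad \|\nabla^ju_h\|_\infty\le Ch^{(\gamma\wedge j)-j}\quad(1\le j\le\beta).$$
Set
$$\mu_\nu=\mu_0-g_\nu(u_h).$$

We first check that these instances are nearby. A derivative of $g_\nu(u_h)$ of order $1\le k\le\beta$ is a sum of terms
$$g_\nu^{(l)}(u_h)\prod_{j=1}^l\partial^{k_j}u_h,\qquad k_j\ge1,\quad \sum_jk_j=k,$$
and $|g_\nu^{(l)}|\le C\eta\rho b^{1-l}$. If all $k_j\le\gamma$, the term is at most $C\eta b^{m-l}\le C\eta$. Otherwise it is at most
$$C\eta\rho\,h^{\gamma-k}\big(h^{\gamma\wedge1}/b\big)^{l-1}\le C\eta\rho\,h^{\gamma-\beta}=C\eta .$$
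Hence $\|\mu_\nu-\mu_0\|_{C^\beta}\le C\eta$. Also $\|\mu_\nu-\mu_0\|_\infty\le C\eta\rho b$, so condition 2 of Lemma 5 holds as in C.2.

At the posted price, the probability of no purchase is
$$F_0\big((\mathrm{id}+g_\nu)^{-1}(u_0+g_\nu(u_h))\big).$$
The argument of $F_0$ differs from $u_0$ by at most
$$2|g_\nu(u_h)-g_\nu(u_0)|\le C\eta\rho h^\gamma=:\tau.$$
Let $A_i=\{|u_0(x)-z_i|\le C_1b\}$. Since $|u_h-u_0|\le Cb$ and $C_1$ is large, the difference vanishes outside $\bigcup_iA_i$. On $A_i$ it depends only on $\nu_i$, and it is zero when $\nu_i=0$. This is condition 1.

Finally,
$$n\tau^2/M\le C\eta^2n\rho^2h^{2\gamma}b=C\eta^2n\rho^\kappa=C\eta^2\log n .$$
Lemma 5 gives risk at least $c\bar n^{-2/\kappa}$, uniformly in $\pi$.

*Case II: $\gamma\ge\beta$.* Now $u_0$ has bounded $C^\beta$ norm. Use the same construction with $u_h=u_0$, one bump, and a small constant $\rho$. Then $\tau=0$. The two instances generate identical data, and their optimal prices differ by a constant on $X_1$. ∎

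### C.4 Completion of the proof of Theorem 3

The bound $R_n^{\rm lot}\ge R_n^{\rm all}$ is immediate. For the other bounds we construct one prior whose Bayes risk is large for *every* $\pi\in\Pi_\gamma$. Averaging over the lottery then proves the claim.

We use compactly supported wavelets of regularity greater than $\beta\vee\gamma$ (Meyer, 1992). They are normalized in the supremum norm, with the scaling functions included at level zero. At level $j$, there are $O(2^{jd})$ functions $\psi_{jl}$ meeting $\mathcal X$. They have bounded overlap and $\|\psi_{jl}\|_{C^\beta}\le C2^{j\beta}$. For $\pi\in\Pi_\gamma$, the function $w=\pi-p_0$ has an expansion $\sum c_{jl}\psi_{jl}$ on $\mathcal X$ with $|c_{jl}|\le C2^{-j\gamma}$. Its truncation $w_k$ at level $k$ satisfies $\|w-w_k\|_\infty\le C2^{-k\gamma}$.

*The prior.* Choose $2^k\asymp n^{1/(2\beta+d)}$, and put
$$\alpha=\beta+\tfrac d2-\gamma,\qquad \lambda_j=\frac{2^{j\alpha/2}}{\sum_{i=0}^k2^{i\alpha/2}},\qquad Z=\sum_{j=0}^k2^{2j\alpha}\lambda_j^{-2}.$$
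Then $Z$ has order $n_\gamma$ if $\alpha>0$, order $(\log n)^3$ if $\alpha=0$, and order $1$ if $\alpha<0$. In all cases $n2^{-2k\gamma}\asymp2^{2k\alpha}\le Z$. Set $\rho^2=c_2/Z$, with $c_2$ small relative to $\eta^2$.

Let $\theta_{jl}$ be i.i.d. with density proportional to $(1-\theta^2)^2$ on $[-1,1]$. Write $\Lambda$ for their joint density, and set
$$W_\theta=\eta\sum_{j\le k}\lambda_j2^{-j\beta}\sum_l\theta_{jl}\psi_{jl}.$$
Then $\|W_\theta\|_{C^\beta}\le C\eta$. Independently, let $t$ be uniform on $\{0,\rho\}$. The instance $(t,\theta)$ has valuation
$$v=\frac{\mu_0(x)-W_\theta(x)+tp_0+\varepsilon}{1+t},\qquad\varepsilon\sim F_0 .$$
It is nearby. Under the rule $\pi$, its probability of no purchase is
$$F_0\big(\pi-\mu_0+W_\theta+tw\big).\tag{12}$$

*Pairing instances.* Fix $\pi$. Let $\zeta_{jl}=\rho c_{jl}2^{j\beta}/(\eta\lambda_j)$, so that $W_{\theta+\zeta}=W_\theta+\rho w_k$. We have
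$$\|\zeta\|_2^2\le C\eta^{-2}\rho^2Z=C\eta^{-2}c_2 .$$
The square root of the coordinate density is Lipschitz with compact support. So the squared Hellinger distance between $\Lambda$ and its translate by $\zeta$ is at most $C\|\zeta\|_2^2$. Hence
$$\int\Lambda(\theta)\wedge\Lambda(\theta+\zeta)\,d\theta\ge\tfrac12 .\tag{13}$$

Wherever this integrand is positive, pair $(\rho,\theta)$ with $(0,\theta+\zeta)$. The arguments in (12) differ by $\rho(w-w_k)$. By (10), the two laws of the sample have affinity at least $1-Cn\rho^22^{-2k\gamma}\ge1/2$.

For $x\in\mathcal X_0$, put $V=\mu_0(x)-W_\theta(x)+1/2$, so that $V\ge1.1$. The two optimal prices differ by
$$\frac{V-\rho w_k(x)}2-\frac{V+\rho p_0}{2(1+\rho)}=\frac\rho2\Big[\frac{V-p_0}{1+\rho}-w_k(x)\Big]\ge\frac\rho{10}.$$
By the two-point testing bound and (9), the expected losses at $x$ under the paired instances sum to at least $c\rho^2$.

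Integrating against the measure in (13) shows that the Bayes risk at every $x\in\mathcal X_0$ is at least $c\rho^2\asymp1/Z$. The prior does not depend on $\pi$. This proves the three remaining lower bounds of Theorem 3, for both the supremum loss and the averaged loss. ∎
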